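\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\mle}{\widehat{\pi}_n}
\newcommand{\emp}{\overline{\pi}_n}

\title{A short proof of the convergence rate of the non-parametric MLE
in multivariate mixtures of power series distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balabdaoui, Besdziek and Wang used bracketing entropy to show that, in
conditionally independent $d$-dimensional mixtures of power series
distributions, the non-parametric maximum likelihood estimator converges
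at the rate $(\log(nd))^{1+d/2}n^{-1/2}$ in the Hellinger distance. We
prove their theorem, including its finite-sample bound, from two
elementary bounds on the logarithm, Jensen's inequality and a geometric
series. The proof uses no empirical process theory. Unlike the elementary
argument known for Poisson mixtures, it also uses no truncation. It needs
only two of the four original assumptions and yields the faster rate
$(\log(nd))^{d/2}n^{-1/2}$. The parametric rate of the hybrid estimator
follows in a few more lines.
\end{abstract}

\section{Introduction}

\subsection{Scope and existing literature}

Mixtures are a standard model for counts drawn from a heterogeneous
population; see \cite{Lindsay}. When several counts are recorded on each
individual, it is common to assume that they are independent given a
latent parameter. This note concerns the case where each count follows a
power series distribution (PSD), for example a Poisson, Geometric or
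Negative Binomial distribution, and the law of the latent parameter is
left unspecified.

Write $\N=\{0,1,\ldots\}$. Let $b(\theta)=\sum_{k\in\N}b_k\theta^k$ have
positive coefficients and radius of convergence $R\in(0,\infty]$, and put
$\mathcal T=\{\theta\ge0:b(\theta)<\infty\}$. The PSD with parameter
$\theta\in\mathcal T$ has probability mass function (pmf)
$f_\theta(k)=b_k\theta^k/b(\theta)$. We observe i.i.d.\ vectors
$\bX_1,\ldots,\bX_n$ with pmf
\begin{equation}\label{model}
\pi_0(\bk)=\int_{\mathcal T^d}\prod_{j=1}^d f_{\theta_j}(k_j)\,
dQ_0(\theta_1,\ldots,\theta_d),\qquad \bk=(k_1,\ldots,k_d)\in\N^d,
\end{equation}
where the mixing distribution $Q_0$ is unknown. The non-parametric maximum
likelihood estimator (MLE) $\mle$ maximizes the likelihood over all pmfs of
this form. In particular,
\begin{equation}\label{lik}
\prod_{i=1}^n\mle(\bX_i)\ \ge\ \prod_{i=1}^n\pi_0(\bX_i).
\end{equation}
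No other property of the MLE will be used, so below $\mle$ may be any
pmf-valued estimator satisfying (\ref{lik}). The empirical estimator and
the squared Hellinger distance are
\[
\emp(\bk)=\frac1n\sum_{i=1}^n\mathbb I_{\{\bX_i=\bk\}},\qquad
h^2(\pi,\pi')=\frac12\sum_{\bk}\big(\sqrt{\pi(\bk)}-\sqrt{\pi'(\bk)}\big)^2
=1-\sum_{\bk}\sqrt{\pi(\bk)\pi'(\bk)}.
\]

For $d=1$, nearly parametric rates for $h(\mle,\pi_0)$ were obtained in
\cite{Patilea} and \cite{BBW1}. For general $d$, Balabdaoui, Besdziek and
Wang \cite[Theorem 1]{BBW} obtained the rate $(\log(nd))^{1+d/2}n^{-1/2}$
together with an explicit finite-sample bound. They truncate the support,
bound $\pi_0$ from below on the part that remains, estimate a bracketing
integral, and conclude by peeling and a maximal inequality. Empirical
processes are also the tool in the recent adaptation results for Poisson
mixtures in \cite{HMQ} and \cite{ZV}.

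The work closest to ours, and the simplest earlier argument we know of, is
that of Jana, Polyanskiy and Wu \cite[Sections 3 and 6]{JPW}. It is written
for Poisson mixtures, where it already gives a faster rate than \cite{BBW},
and it can be adapted to other PSDs. Using the triangle inequality, they
bound $h^2(\mle,\pi_0)$ by a multiple of the Kullback--Leibler divergence
$\mathrm{KL}(\emp\|\pi_0)$, and then bound the latter by
$\chi^2(\emp\|\pi_0)$. On an infinite support this $\chi^2$-divergence has
infinite mean. They therefore restrict to the event that all observations
lie below a cut-off, split the $\chi^2$-sum at the cut-off, treat the
complementary event by a union bound, and tune the cut-off by means of a
tail estimate.

We share with \cite{JPW} the idea of passing through
$\mathrm{KL}(\emp\|\pi_0)$. The simplification is that its mean can be
bounded directly, by conditioning on a single observation. This controls
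the risk of the MLE by the power sum $\sum_{\bk}\pi_0(\bk)^s$, which in
model (\ref{model}) is at most a product of $d$ geometric-type series. The
$\chi^2$-divergence, the cut-off and the exceptional event are then no
longer needed.

The individual tools are classical. Inequality (\ref{step1}) below is a
consequence of (\ref{lik}) and the variational formula for the R\'enyi
divergence of order $1/2$; see \cite{vEH}. The mean of
$\mathrm{KL}(\emp\|\pi_0)$ is the absolute bias of the plug-in entropy
estimator, which is bounded through Jensen's inequality in \cite{Paninski}
for finite alphabets. The power sum with $s=1/2$ controls the
$\ell_1$-error of $\emp$ in \cite{BK}, and moments of order as small as
$1/\log n$ appear in the analysis of Gaussian mixtures in \cite{SG}. The
proofs below do not rely on any of these results.

\subsection{Organization of the paper}

Section \ref{sec:rate} states and proves the convergence rate of the MLE.
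Section \ref{sec:hybrid} deduces the parametric rate of the hybrid estimator
of \cite{BBW}, and Section \ref{sec:concl} concludes.

\section{Rate of convergence}\label{sec:rate}

\subsection{Assumptions on the mixture model}

We keep two of the assumptions of \cite{BBW}, with their original labels.

\medskip
\noindent\textbf{Assumption (A1).} $\supp Q_0\subseteq[0,\tilde\theta]^d$.
Here $\tilde\theta=q_0R$ for some $q_0\in(0,1)$ if $R<\infty$, and
$\tilde\theta=M$ for some $M\in(0,\infty)$ if $R=\infty$.

\medskip
\noindent\textbf{Assumption (A4).} The ratio $b_{k+1}/b_k$ has a finite
limit as $k\to\infty$.

\medskip
\noindent By the ratio test, this limit is $1/R$, with $1/\infty=0$. We do
not need their Assumption (A2), which restricts $Q_0$ near zero, or their
Assumption (A3), which bounds $b_k$ from below.

\subsection{Rate of convergence of the non-parametric MLE}

As in \cite{BBW}, let $t_0=(1+q_0)/2$ if $R<\infty$ and $t_0=1/2$ if
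$R=\infty$, and let
\[
W=\min\Big\{w\in\N,\ w\ge3:\ \frac{b_{k+1}}{b_k}\le\frac{t_0}{\tilde\theta}
\ \text{ for all } k\ge w\Big\}.
\]
This integer is finite because $t_0/\tilde\theta>1/R$. We abbreviate
\[
a=\log(1/t_0)>0,\qquad n_0=\frac{1}{t_0^{W-1}(1-t_0)}.
\]

\begin{theorem}\label{main}
Assume (A1) and (A4), and let $n,d\ge1$ satisfy $nd\ge n_0$. Then
\begin{equation}\label{risk}
\E\,h^2(\mle,\pi_0)\le\frac4n\Big(\frac{4\log(nd)}{a}\Big)^{d},
\end{equation}
and for every $L>0$,
\begin{equation}\label{tail}
P\Big(h(\mle,\pi_0)>L\,\frac{(\log(nd))^{1+d/2}}{\sqrt n}\Big)
\le\frac{2^d}{L\,a^{1+d/2}}.
\end{equation}
\end{theorem}

\begin{rem}
Theorem \ref{main} contains \cite[Theorem 1]{BBW} in full. That theorem
asserts that, under (A1)--(A4), for $L>2$ and $n\ge N$, the probability in
(\ref{tail}) is at most
\[
\frac{1}{(L^2/2-2)^2(\log(nd))^{2+d}}
+\frac CL\,\frac{d\,3^d}{a^{1+d/2}}\Big(1+\frac1{a^{1+d/2}}\Big)
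\]
for a universal constant $C$, and hence that
$h(\mle,\pi_0)=O_{\mathbb P}((\log(nd))^{1+d/2}n^{-1/2})$. Its threshold
\cite[(5)]{BBW} has the form $N=\lfloor\max(N_1,n_0)\rfloor+1$, where $N_1$
depends on $d$, the PSD family and the constants in the assumptions. Thus
$n\ge N$ implies $nd\ge n_0$. Since $2^d\le d\,3^d$, inequality
(\ref{tail}) gives their bound with $C=1$.
\end{rem}

\begin{rem}
For fixed $d$, (\ref{risk}) gives
$h(\mle,\pi_0)=O_{\mathbb P}((\log(nd))^{d/2}n^{-1/2})$, which is faster by
a factor $\log(nd)$. For univariate Poisson mixtures with mixing
distribution on a fixed interval $[0,M]$, the minimax squared Hellinger risk
is at least of order $\log n/(n\log\log n)$ by \cite[Theorem 21]{PW}. So for
$d=1$ the power of the logarithm in (\ref{risk}) cannot be lowered in
general. A multivariate lower bound is given in \cite[Section B.5]{FF}.
\end{rem}

The proof rests on two lemmas. The first makes no use of the mixture
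structure.

\begin{lemma}\label{lem:risk}
Let $\pi_0$ be any pmf on a countable set, and let $\mle$ satisfy
(\ref{lik}). For every $s\in[0,1)$,
\[
\E\,h^2(\mle,\pi_0)\le\frac{n^{s-1}}{1-s}
\sum_{\bk:\,\pi_0(\bk)>0}\pi_0(\bk)^s.
\]
\end{lemma}

\begin{proof}
Let $S$ be the set of observed values. Almost surely $\pi_0$ is positive on
$S$, and then so is $\mle$ by (\ref{lik}). We drop the terms outside $S$,
apply $1-x\le\log(1/x)$, and use (\ref{lik}) in the form
$\sum_S\emp\log\mle\ge\sum_S\emp\log\pi_0$. This gives
\begin{equation}\label{step1}
h^2(\mle,\pi_0)
\le\sum_S\emp\Big(1-\frac{\sqrt{\mle\pi_0}}{\emp}\Big)
\le\sum_S\emp\log\frac{\emp}{\sqrt{\mle\pi_0}}
\le\frac1n\sum_{i=1}^n\log\frac{\emp(\bX_i)}{\pi_0(\bX_i)}.
\end{equation}
The $n$ logarithms on the right are identically distributed and bounded
below by $-\log n$. Moreover,
$\E[\emp(\bX_1)\mid\bX_1]=\{1+(n-1)\pi_0(\bX_1)\}/n\le\pi_0(\bX_1)+1/n$.
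By Jensen's inequality conditionally on $\bX_1$,
\[
\E\,h^2(\mle,\pi_0)\le\E\log\Big(1+\frac1{n\pi_0(\bX_1)}\Big)
\le\frac{n^{s-1}}{1-s}\,\E\big[\pi_0(\bX_1)^{s-1}\big].
\]
The last step uses
$\log(1+x)=\int_0^x(1+u)^{-1}du\le\int_0^xu^{-s}du=x^{1-s}/(1-s)$.
The final expectation equals the sum in the statement.
\end{proof}

\begin{lemma}\label{lem:sum}
Under (A1) and (A4), for every $s>0$,
\[
\sum_{\bk\in\N^d}\pi_0(\bk)^s\le\Big(W+1+\frac1{sa}\Big)^d.
\]
\end{lemma}

\begin{proof}
Let $\theta\in[0,\tilde\theta]$. For $k\ge W$ we have
$f_\theta(k+1)=\theta\,(b_{k+1}/b_k)f_\theta(k)\le t_0f_\theta(k)$.
As $f_\theta\le1$, it follows that $f_\theta(k)\le e^{-a(k-W)_+}$ for all
$k\in\N$, where $x_+=\max(x,0)$. By (\ref{model}) and (A1),
$\pi_0(\bk)\le\prod_{j=1}^de^{-a(k_j-W)_+}$. Therefore
\[
\sum_{\bk\in\N^d}\pi_0(\bk)^s
\le\Big(\sum_{k\in\N}e^{-sa(k-W)_+}\Big)^d
=\Big(W+1+\frac1{e^{sa}-1}\Big)^d
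\le\Big(W+1+\frac1{sa}\Big)^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\lambda=\log(nd)$. Since $W\ge3$, the condition $nd\ge n_0$ gives
\[
nd\ge\frac1{t_0(1-t_0)}\ge4
\qquad\text{and}\qquad
\frac\lambda a\ge W-1\ge\frac{W+1}2\ge2.
\]
Choose $s=1/(2\lambda)$, so that $s\le1/2$ and $n^s\le\sqrt e\le2$.
Lemmas \ref{lem:risk} and \ref{lem:sum} yield
\[
\E\,h^2(\mle,\pi_0)\le\frac4n\Big(W+1+\frac{2\lambda}a\Big)^d
\le\frac4n\Big(\frac{4\lambda}a\Big)^d,
\]
which is (\ref{risk}). By Markov's inequality and $\E h\le(\E h^2)^{1/2}$,
the probability in (\ref{tail}) is at most
\[
\frac{2\,(4\lambda/a)^{d/2}}{L\,\lambda^{1+d/2}}
=\frac{2a}{\lambda}\cdot\frac{2^d}{L\,a^{1+d/2}}
\le\frac{2^d}{L\,a^{1+d/2}}.\qedhere
\]
\end{proof}

\section{The hybrid estimator and its parametric rate}\label{sec:hybrid}

The hybrid estimator of \cite{BBW} follows the empirical estimator in the
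bulk and the MLE in the tail. Fix $d$ and let $nd\ge n_0$. Let
$\widetilde K_n$ be the smallest positive integer for which the set
$T=\{\bk:\max_jk_j>\widetilde K_n\}$ satisfies
$\sum_T\mle\le(\log(nd))^{-(2+d)}$. Define
\[
\check\pi_n=\emp\,\mathbb I_{T^c}+\mle\,\mathbb I_T,\qquad
\tilde s_n=\sum_{\bk}\check\pi_n(\bk),\qquad
\widetilde\pi_n=\check\pi_n/\tilde s_n.
\]
Note that $\tilde s_n\ge\check\pi_n(\bX_1)>0$ almost surely. The next result
recovers \cite[Proposition 3]{BBW} without (A2) and (A3). The decomposition
in the proof is theirs, and Section \ref{sec:rate} supplies both estimates
that it requires.

\begin{proposition}
Under (A1) and (A4), $\E\|\widetilde\pi_n-\pi_0\|_p=O(n^{-1/2})$ for every
$p\in[1,\infty]$, where $\|\cdot\|_p$ denotes the $\ell_p$-norm.
\end{proposition}

\begin{proof}
As $\|\cdot\|_p\le\|\cdot\|_1$, we may take $p=1$. We have
$\|\widetilde\pi_n-\check\pi_n\|_1=|1-\tilde s_n|\le\|\check\pi_n-\pi_0\|_1$,
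and so
\[
\|\widetilde\pi_n-\pi_0\|_1\le2\|\check\pi_n-\pi_0\|_1
\le2\|\emp-\pi_0\|_1+2\sum_T|\mle-\pi_0|.
\]
The variable $\emp(\bk)$ has mean $\pi_0(\bk)$ and variance at most
$\pi_0(\bk)/n$. Hence
$\E\|\emp-\pi_0\|_1\le n^{-1/2}\sum_{\bk}\pi_0(\bk)^{1/2}$, and this sum is
finite by Lemma \ref{lem:sum}. For the second term, use
$|x^2-y^2|\le2x|x-y|+(x-y)^2$ with $x=\sqrt{\mle}$ and $y=\sqrt{\pi_0}$.
The Cauchy--Schwarz inequality and the definition of $T$ give
\[
\sum_T|\mle-\pi_0|
\le\frac{2\sqrt2\,h(\mle,\pi_0)}{(\log(nd))^{1+d/2}}+2h^2(\mle,\pi_0).
\]
By (\ref{risk}), the right-hand side has mean $o(n^{-1/2})$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The nearly parametric rate of the MLE follows from two facts: the MLE fits
the data at least as well as $\pi_0$, and $\pi_0$ decays geometrically.
Neither the size nor the convexity of the fitted model plays a role.
Conditional independence enters only through the pointwise bound on $\pi_0$
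in the proof of Lemma \ref{lem:sum}, so the argument covers any dependence
structure for which that bound holds. For a PSD family with $K<\infty$
support points, Lemma \ref{lem:risk} with $s=0$ gives
$\E\,h^2(\mle,\pi_0)\le K^d/n$, which also recovers \cite[Theorem 3]{BBW}.
Our argument does not settle the conjecture of \cite{BBW} that the MLE itself
converges at the rate $n^{-1/2}$ in the $\ell_p$-distances.

\end{document}
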